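# The Price of Discovering Subgoals in Offline RL with Options

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical policy can be learned from little data because it takes decisions at few states. Existing guarantees for offline reinforcement learning (RL) with options assume that these states are fixed in advance by the termination conditions. In this paper, we determine what it costs to discover them from the dataset itself. We consider tabular episodic MDPs, Markov options and primitive transitions, and ask the learner to compete with any hierarchical policy of concentrability $C$. Such a policy defines a graph with $\overline Z$ decision nodes and total size $\overline E\le\overline Z^2$. For bounded horizon, up to logarithmic factors and terms of order $1/\epsilon$, we prove three results. First, if the options are interrupted at a common but unknown set of subgoals, then $C\overline Z/\epsilon^2$ episodes suffice for suboptimality $\epsilon$, the same as when the subgoals are given. Second, a polynomial-time algorithm learns arbitrary termination conditions from $C\overline E/\epsilon^2$ episodes. Third, if local pseudorandom generators with quadratic stretch exist, then for some constant horizon no polynomial-time learner does better, even for common subgoals and even if it may output any policy. Under this assumption, efficient subgoal discovery raises the worst-case dependence from $\overline Z$ to exactly $\overline Z^2$.

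## KEYWORDS

learning with options; subgoal discovery; offline reinforcement learning; sample complexity; computational-statistical gap

## 1 INTRODUCTION

The *options* framework [19] lets an agent choose a closed-loop policy and follow it until it terminates. When the options terminate at a few well-chosen states, usually called *subgoals*, there are few decisions to learn. Good subgoals are rarely known in advance, and much of hierarchical RL is about finding them, either from bottlenecks in observed trajectories [18] or by training termination conditions [2, 9]. The hope is that a hierarchy discovered from the data saves as many samples as one supplied by a designer.

Recent works quantify the saving for a supplied hierarchy. With primitive actions, pessimistic value iteration [13] with Bernstein penalties attains the optimal rate of $\tilde\Theta(CH^4S/\epsilon^2)$ episodes [16]. Hu and Leung [10, 11] initiate the analysis with options. From $K$ episodes of option-level data, their PEVIO algorithm attains suboptimality $\tilde O(\sqrt{CH^3Z\overline Z/K})$. Here $C$ is an option-level concentrability, $Z$ is the expected number of decisions in an episode, and $\overline Z$ is the number of distinct decisions that can occur. They also study datasets of primitive transitions, which they point out can be used to design new options. Their bounds, however, are for fixed termination conditions.

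Other works study the evaluation of a given hierarchical policy from primitive data [7], and the benefit of skills in deterministic environments [17]. Selecting an optimal set of options is known to be computationally hard [4, 14]. This does not limit the sample efficiency of a learner, which need not output a small hierarchy, and which could solve the MDP by dynamic programming if it knew the model. To our knowledge, it has remained open whether the saving survives when the subgoals must be learned.

In this paper, we answer this question for tabular MDPs and Markov options. The answer depends on a third quantity $\overline E$, which counts the decisions together with the interruptions that lead from one decision to the next. It can be as large as order $\overline Z^2$. The table gives the number of episodes that is necessary and sufficient to compete with any policy of concentrability $C$.

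| Termination conditions | Any learner | Polynomial-time learner |
|---|---|---|
| Given | $C\overline Z/\epsilon^2$ | $C\overline Z/\epsilon^2$ |
| Unknown subgoals, common to all options | $C\overline Z/\epsilon^2$ | $C\overline E/\epsilon^2$ (†) |
| Unknown and arbitrary | $C\overline E/\epsilon^2$ | $C\overline E/\epsilon^2$ |

The table omits logarithmic factors, polynomial factors in $H$, and additive terms of order $1/\epsilon$, which depend on the size of the MDP. The lower bounds hold for a constant horizon and for $C$ above a constant. The lower bound in (†) assumes a local pseudorandom generator, and that $C$ and $1/\epsilon$ are polynomially bounded.

Our main result is the entry (†). For the upper bound, we propose **PE**ssimistic **V**alue **I**teration with **T**olls (PEVIT). It charges a deliberation cost for each interruption, as do Harb et al. [9]. Our cost is inversely proportional to an upper estimate of the probability that the running option reaches the state. For the lower bound, we let the subgoals encode the seed of a generator. This follows the use of local generators against improper learners by Daniely and Vardi [6]. Related gaps between statistical and efficient learning are known for sparse principal components [3] and for halfspaces over sparse vectors [5]. The gap for RL in [15] concerns exponentially large state spaces, whereas our learners may take time polynomial in the size of the whole MDP.

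## 2 PRELIMINARIES

We use the episodic MDP with options $\mathcal M=(\mathcal S,\mathcal A,\mathcal O,H,P,r)$ of [10]. It has $S$ states, $A$ actions, $O$ options, a fixed initial state $s_1$, transition kernels $P_h$, and deterministic rewards $r_h\in[0,1]$. An option $o$ consists of a Markov policy $\pi^o_h(a|s)$ and termination probabilities $\beta^o_h(s)$. The case $\beta^o\equiv0$ describes a skill that comes with no termination condition. We call $x=(h,s,a)$ a *triple*, $y=(h,s)$ a *point*, and $z=(h,s,o)$ a *launch*.

An *interrupting policy* $\nu$ launches an option at timestep 1. At each later timestep, the running option $o$ terminates with probability $\beta^o_h(s_h)$. If it does not, $\nu$ may interrupt it. After a termination or an interruption, $\nu$ launches a new option. Its choices may be randomized and may depend on the history. A *subgoal policy* is an interrupting policy that interrupts exactly at the points of a set $G$, and that launches according to a deterministic map $\mu_h:\mathcal S\to\mathcal O$. The deterministic hierarchical policies of [10] are the case $G=\emptyset$.

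Let $\theta^\nu(z)$ be the probability that $\nu$ makes the launch $z$. A pair $(z,y)$ is an *edge* of $\nu$ if, with positive probability, an execution launched at $z$ is interrupted at $y$. Define
$$Z^\nu:=\sum_z\theta^\nu(z),\qquad \overline Z^\nu:=\sum_z\mathbb I[\theta^\nu(z)>0],\qquad \overline E^\nu:=\overline Z^\nu+\#\{\text{edges of }\nu\}.$$
Each interruption leads to a later launch, so $\overline Z^\nu\le\overline E^\nu\le(\overline Z^\nu)^2$. Also $1\le Z^\nu\le H$.

The dataset consists of $K\ge2$ independent episodes of states, actions and rewards, collected by an unknown behavior policy $\rho$. This is the dataset $\mathcal D_2$ of [10]. Let $d^\nu(x)$ be the probability that $\nu$ plays $x$, and let $V^\nu$ be its expected return. Define
$$C^\nu:=\max_x\frac{d^\nu(x)}{d^\rho(x)},\qquad \mathrm{SubOpt}(\widehat\nu,\nu):=V^\nu-V^{\widehat\nu},$$
with $0/0=0$. As in [20], the comparator $\nu$ need not be optimal. A learner receives the options and the dataset. It is *polynomial-time* if it runs in time polynomial in $S,A,O,H,K$ and outputs a policy that can be executed in such time.

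Fix $\delta\in(0,1)$. Let $\iota:=\log(16H^2S^2AOK/\delta)$, and let $\Lambda$ be the set of powers of two in $[1,2K]$. The symbol $\lesssim$ hides an absolute constant.

Both of our learners begin with a version of the subsampling step of Li et al. [16]. Split the dataset into two halves of $\lfloor K/2\rfloor$ episodes. Let $N'(x)$ count the visits to $x$ in the first half, and set
$$N(x):=\max\{0,\lfloor(N'(x)-5\iota)/8\rfloor\}.$$
The first $N(x)$ transitions from $x$ in the second half give an empirical kernel $\widetilde P(\cdot|x)$. The next $N(x)$ give a second kernel $\widehat P(\cdot|x)$. If there are too few transitions, the learner outputs an arbitrary policy. We call $x$ *rare* if $Kd^\rho(x)<200\iota$.

## 3 MAIN RESULTS

### 3.1 Learning Subgoals with Unbounded Computation

**Theorem 1.** *There is a learner such that, for any subgoal policy $\nu$, with probability at least $1-\delta$,*
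$$\mathrm{SubOpt}(\widehat\nu,\nu)\lesssim\sqrt{\frac{C^\nu H^3\overline Z^\nu\iota}{K}}+\frac{C^\nu H^3SA\,\iota}{K}.$$

The learner is not told $G$, $C^\nu$ or $\overline Z^\nu$. It enumerates all subgoal policies, which takes exponential time.

### 3.2 Learning Termination Conditions in Polynomial Time

A *mode* is a pair $c=(z,\lambda)$, where $z=(h_0,s_0,o)$ is a launch and $\lambda\in\Lambda$. The *points of $c$* are its starting point $y_c:=(h_0,s_0)$ and all $(h,s)$ with $h>h_0$. PEVIT makes two passes.

**Forward pass.** For each mode, set $w^c(y_c):=\lambda$, and give weight zero to the other states at timestep $h_0$. For $x=(h,s,a)$, set $w^c(x):=w^c(h,s)\pi^o_h(a|s)$. Call $x$ *open* for $c$ if $N(x)\ge\max\{1,w^c(x)\}$, and *closed* otherwise. Propagate the weights by
$$w^c(h+1,s'):=\Big(1+\frac1H\Big)\Big(H\iota+\sum_{\text{open }x\text{ at timestep }h}w^c(x)\widetilde P(s'|x)\Big).\tag{1}$$
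Define the *penalty* of an open triple and the *toll* of a point by
$$p^c(x):=\frac{2H\,w^c(x)}{N(x)},\qquad b^c(y):=\frac{H\iota}{w^c(y)}.$$

**Backward pass.** Set $\widehat V^c(H+1,\cdot):=0$. For $h=H,\dots,1$ and $y=(h,s)$, compute
$$\widehat U^c(y):=\sum_{a:\ x=(h,s,a)\text{ open}}\pi^o_h(a|s)\Big(r(x)+\sum_{s'}\widehat P(s'|x)\widehat V^c(h+1,s')-p^c(x)\Big),$$
$$\widehat J(y):=\max\Big\{0,\ \max_{c:\,y_c=y}\big(\widehat U^c(y)-b^c(y)\big)\Big\},$$
$$\widehat V^c(y):=\beta^o_h(s)\widehat J(y)+(1-\beta^o_h(s))\max\big\{\widehat U^c(y),\ \widehat J(y)-2b^c(y)\big\}\qquad(h>h_0).$$

To launch at $y$, the output policy $\widehat\nu$ enters a mode that attains the inner maximum in $\widehat J(y)$, and runs the option of that mode. In mode $c$, it interrupts at $y$ if $\widehat J(y)-2b^c(y)>\widehat U^c(y)$. The two passes take $O(H^2S^3AO\log K)$ arithmetic operations.

**Theorem 2.** *With probability at least $1-\delta$, the output of PEVIT satisfies, simultaneously for all interrupting policies $\nu$,*
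$$\mathrm{SubOpt}(\widehat\nu,\nu)\lesssim\sqrt{\frac{C^\nu H^3Z^\nu\overline E^\nu\iota}{K}}+\frac{C^\nu H^2S\,(A+H^2\overline Z^\nu)\,\iota}{K}.$$

The leading term depends on $S$, $A$ and $O$ only logarithmically. Only the comparator has to be covered, so an option that is left uninterrupted may leave the support of the data.

If the subgoals are given, we set $\beta^o=1$ on $G$, and then $\overline E^\nu=\overline Z^\nu$. The leading term then has the form that [10] obtains from option-level data. For primitive data, the leading term in [10] has a further factor $HS^2A$ under the square root. The concentrability coefficients in [10] are defined differently from ours.

### 3.3 Lower Bounds

**Assumption 1.** *There are a constant $D$ and maps $F_n:\{0,1\}^n\to\{\pm1\}^{n^2}$, each output of which depends on at most $D$ input bits, with the following property. For a uniform seed $\omega$, every polynomial-size circuit family distinguishes $F_n(\omega)$ from a uniform string with advantage $o(1)$.*

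By composition, this follows from the existence of a pseudorandom generator in $\mathsf{NC}^0$ with any stretch $n^{1+\Omega(1)}$, a standard assumption in cryptography [12]. The usual candidate is Goldreich's function [1, 8].

**Theorem 3.** *Suppose Assumption 1 holds, and fix a polynomial-time learner. Let $m,C,K$ be polynomially bounded functions of $n$ with*
$$n\le m\le n^2,\qquad C\ge2^D,\qquad K\ge Cm\log(2m).$$
*For all large $n$, there are an MDP with options, a behavior policy and a subgoal policy $\nu$ with*
$$H=D+3,\qquad S,A,O,\overline Z^\nu\le Bn,\qquad\overline E^\nu\le Bm,\qquad C^\nu\le C,$$
*where $B$ depends only on $D$, such that*
$$\mathbb E\,\mathrm{SubOpt}(\widehat\nu,\nu)\ge\frac{4^{-D}}{96}\sqrt{\frac{Cm}{K\log(2m)}}.$$

Take $m=n^2$ and $K\ge Cn^3$. On these instances, Theorem 1 gives suboptimality $\tilde O(\sqrt{Cn/K})$, and so does PEVIT when it is told the subgoals. Without the subgoals, the best rate in polynomial time is $\tilde\Theta(\sqrt{Cn^2/K})$, and PEVIT attains it. In the construction, each option merely repeats one action.

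The remaining lower bounds in the table need no assumption.

**Theorem 4.** *Set $D=1$, and let $n\ge1$ and $m,C,K$ satisfy the three displayed conditions of Theorem 3. Its conclusion holds for every learner if $\nu$ may be any interrupting policy. If $m=n$, it holds for every learner with a subgoal policy whose set $G$ is known.*

We have not optimized the powers of $H$ or the lower-order terms. The comparator in Theorem 3 is not an optimal policy of the MDP, and we do not know whether the gap persists when it is required to be.

## 4 PROOFS

### 4.1 The Subsampled Dataset

**Lemma 1.** *With probability at least $1-\delta/4$, the second half contains at least $2N(x)$ transitions from every $x$, and $N(x)\ge Kd^\rho(x)/100$ for every $x$ that is not rare.*

*Proof.* The counts $N'$ and $N''$ of $x$ in the two halves are binomial with mean $t=\lfloor K/2\rfloor d^\rho(x)\ge Kd^\rho(x)/3$. By Chernoff's bound, both lie in $[t/2-\iota,\,2t+\iota]$ for all $x$, except with probability $4HSAe^{-\iota}\le\delta/4$. Then $N''\ge(N'-5\iota)/4$, which gives the first claim. If $x$ is not rare, then $t\ge64\iota$, and $N(x)\ge t/16-2\iota\ge t/32$. ∎

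We can generate the second half by drawing an infinite i.i.d. sequence from each $P(\cdot|x)$ in advance, and using its $j$th entry at the $j$th visit to $x$. On the event of Lemma 1, the learners use the first $2N(x)$ entries. We therefore analyze them on these entries, which are independent given $N$. Throughout, we condition on $N$.

### 4.2 Proof of Theorem 1

A *description* of size $k$ lists $k$ launches at distinct points, each with a bit that says whether its point is in $G$. Unlisted points are not in $G$ and use a fixed default option. There are at most $(2HSO)^k$ descriptions of size $k$. Every subgoal policy $\nu$ agrees almost surely with a description of size $\overline Z^\nu$.

We estimate each value by propagating occupancies forward, as in [21], with truncation. Fix a description $\nu$ of size $k$ and $\lambda\in\Lambda$. Under $\nu$, the process $(s_h,o_h,a_h)$ is a Markov chain. Let $\bar q_1$ be its initial law. Given $\bar q_h$, write $\bar q(x):=\sum_o\bar q_h(s,o,a)$ for $x=(h,s,a)$. Obtain $q_h$ by scaling the entries of each $x$ by a common factor, so that their total is
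$$q(x):=\min\{\bar q(x),\,N(x)/\lambda\}.$$
Obtain $\bar q_{h+1}$ by applying one step of the chain to $q_h$, with $\widehat P$ in place of $P$. The learner outputs the description that, together with some $\lambda$, maximizes
$$\mathrm{score}(\nu,\lambda):=\sum_xq(x)r(x)-\sqrt{H^3k\iota/\lambda}.$$

We use the following fact twice. Let $\phi$ be a fixed function with values in $[0,1]$. Given the samples before timestep $h$, the quantity $\langle\bar q_{h+1},\phi\rangle$ is a sum of independent terms, one for each sample at timestep $h$. A sample from $x$ contributes a term in $[0,q(x)/N(x)]\subseteq[0,1/\lambda]$. The squared lengths of these ranges sum to at most $1/\lambda$, and the mean is obtained by replacing $\widehat P$ with $P$.

*Estimation error.* Let $Q_h(s,o,a)\in[0,H]$ be the true action value of $\nu$, with $Q_{H+1}=0$. Put $M_h:=\langle\bar q_{h+1},Q_{h+1}\rangle-\langle q_h,Q_h-r_h\rangle$. These are martingale differences, and telescoping gives
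$$\sum_xq(x)r(x)=V^\nu+\sum_hM_h-\sum_h\langle\bar q_h-q_h,Q_h\rangle.$$
By the Azuma–Hoeffding inequality, $|\sum_hM_h|\le\sqrt{H^3k\iota/\lambda}$ except with probability $2e^{-2k\iota}$. The sum of these probabilities over all descriptions and all $\lambda$ is at most $\delta/4$. Outside this event, every score satisfies
$$V^\nu\ \ge\ \mathrm{score}(\nu,\lambda)\ \ge\ V^\nu-2\sqrt{H^3k\iota/\lambda}-H\sum_x\big(\bar q(x)-q(x)\big).\tag{2}$$

*Truncation error.* Now let $\nu$ be the comparator and $C=C^\nu$. The theorem is trivial if $K<200C$. Otherwise, choose $\lambda\in\Lambda$ with $K/(400C)<\lambda\le K/(200C)$.

Fix $x$ at timestep $h$. For $t\le h$, let $\phi_t(s,o,a)$ be the true probability of playing $x$ given $(s,o,a)$ at timestep $t$. Let $X_t:=\langle\bar q_t,\phi_t\rangle$, so that $X_1=d^\nu(x)$ and $X_h=\bar q(x)$. Given the past, $\lambda X_{t+1}$ is a sum of independent variables in $[0,1]$, and its mean is at most $\lambda X_t$. Since $e^{1/(j+1)}-1\le1/j$, the process $\exp(\lambda X_t/(H+t))$ is a supermartingale. By Markov's inequality, except with probability $HSAe^{-\iota}\le\delta/4$,
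$$\bar q(x)\le2d^\nu(x)+2H\iota/\lambda\quad\text{for all }x.$$

If $x$ is not rare, then $N(x)/\lambda\ge2d^\nu(x)$. If $x$ is rare, then $2d^\nu(x)\le2\iota/\lambda$. In both cases $\bar q(x)-q(x)\le4H\iota/\lambda$. The first inequality of (2) gives $V^{\widehat\nu}\ge\mathrm{score}(\nu,\lambda)$, and the second gives the theorem. ∎

### 4.3 Proof of Theorem 2

The *chain* of a mode $c$ is its uninterrupted execution in the true MDP, cut off at the first closed triple. At $(h,s)$, it draws $a\sim\pi^o_h(\cdot|s)$, and it stops if $x=(h,s,a)$ is closed. Otherwise it *plays* $x$ and draws $s'\sim P(\cdot|x)$. If $h<H$, it then *visits* $(h+1,s')$ with probability $1-\beta^o_{h+1}(s')$. In all other cases it stops. Write $\Pr_y$ for its law when it starts at $y$.

**Lemma 2.** *For every mode, $\sum_xw^c(x)\le eH(\lambda+SH^2\iota)$. With probability at least $1-\delta/8$, for all modes $c$, all points $y,y'$ of $c$, and all triples $x$ at or after the timestep of $y$,*
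$$w^c(y)\Pr\nolimits_y[\text{visit }y']\le w^c(y'),\qquad w^c(y)\Pr\nolimits_y[\text{play }x]\le w^c(x).$$

*Proof.* By (1), the total weight $W_h$ at timestep $h$ satisfies $W_{h+1}\le(1+1/H)(W_h+SH\iota)$. This gives the first claim.

Fix $c,h,s'$, and condition on $\widetilde P$ before timestep $h$. The sum $X$ over open triples in (1) is then a sum of independent variables in $[0,1]$. Its mean is $\overline X=\sum_{\text{open }x}w^c(x)P(s'|x)$. For $t=\log(1+1/H)\le1/H$, we have $\mathbb Ee^{-tX}\le e^{-\overline X/(H+1)}$. Hence, except with probability $e^{-\iota}$,
$$\overline X\le(H+1)(X/H+\iota)=w^c(h+1,s').$$
There are at most $2H^2S^2OK$ choices of $(c,h,s')$. When all of these inequalities hold, one step of the chain maps a measure dominated by $w^c(h,\cdot)$ to a measure dominated by $w^c(h+1,\cdot)$. Apply this repeatedly to a mass $w^c(y)$ placed at $y$. ∎

For an open triple $x$ at timestep $h$, define the sampling error
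$$\xi^c(x):=\sum_{s'}\big(\widehat P(s'|x)-P(s'|x)\big)\widehat V^c(h+1,s').$$
Start the chain at $y_c$, and let an arbitrary stopping rule interrupt it at a later visited point. Let $\tau$ be the set of triples played. Let $\mathcal I$ be the event of an interruption, and let $Y$ be the point at which the option terminates or is interrupted, if there is one. With the data held fixed, define
$$\mathrm{noise}:=\mathbb E\sum_{x\in\tau}\xi^c(x),\qquad \mathrm{cost}:=b^c(y_c)+\mathbb E\Big[\sum_{x\in\tau}p^c(x)+2b^c(Y)\,\mathbb I[\mathcal I]\Big].$$

The next lemma is the main step. It controls all stopping rules with only polynomially many concentration inequalities.

**Lemma 3.** *With probability at least $1-\delta/2$, the conclusions of Lemma 2 hold and $|\mathrm{noise}|\le\mathrm{cost}$ for every mode and every stopping rule, including rules that depend on the data.*

*Proof.* Condition on a $\widetilde P$ for which Lemma 2 holds. Fix $c$ and drop it from the notation.

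*Checkpoints.* We mark some points as checkpoints, working backward in time. Suppose this has been done for all timesteps after that of $y$. Let $g_y(x)$ be the probability that the chain started at $y$ plays $x$ before it visits a later checkpoint. Put
$$\kappa(y):=\sum_xg_y(x)p(x),\qquad\eta(y):=\sum_xg_y(x)\xi(x).$$
Mark $y$ as a checkpoint if $\kappa(y)\ge b(y)$. Neither the checkpoints nor the $g_y$ depend on $\widehat P$.

*Concentration.* After timestep $h_0$, we have $w(y)\ge H\iota$, and so $b(y)\le1$. Since $\widehat J\ge0$, it follows that $\widehat V(h+1,\cdot)$ takes values in $[-2,H-1]$, an interval of length at most $2H$. This function depends on $\widehat P$ only through timesteps after $h$. If we reveal the samples of $\widehat P$ in decreasing order of timestep, then $\eta(y)$ is a sum of martingale differences. A sample from $x$ contributes a term whose range has length at most $2Hg_y(x)/N(x)$. By the Azuma–Hoeffding inequality and Lemma 2, except with probability $2e^{-\iota}$,
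$$\eta(y)^2\le2H^2\iota\sum_x\frac{g_y(x)^2}{N(x)}\le\frac{H\iota}{w(y)}\sum_xg_y(x)\frac{2Hw(x)}{N(x)}=b(y)\kappa(y).\tag{3}$$
A union bound over modes and points costs at most $\delta/4$. From now on, assume (3) for all of them.

*Stopping.* Fix $\sigma\in\{\pm1\}$. Let $\zeta:=\sigma\xi-p$ and $\psi:=\sigma\eta-\kappa$. Define $\Psi:=0$ at checkpoints and $\Psi:=\psi$ elsewhere. At a checkpoint, (3) gives $|\eta|\le\kappa$, so $\psi\le0$. At any other point, $\kappa<b$ and $|\eta|\le b$. Thus, at every point,
$$\psi\le\Psi,\qquad-2b\le\Psi\le b.$$
Let $x$ and $y'$ be the next triple played and the next point visited from $y$. By the definition of $g_y$,
$$\mathbb E_y[\zeta(x)+\Psi(y')]=\psi(y)\le\Psi(y),$$
where a term is zero if the chain stops before producing it. So the running sum of $\zeta$, plus $\Psi$ at the current point, is a supermartingale. Optional stopping gives
$$\mathbb E\sum_{x\in\tau}\zeta(x)\le\Psi(y_c)-\mathbb E\big[\Psi(Y)\mathbb I[\mathcal I]\big]\le b(y_c)+2\,\mathbb E\big[b(Y)\mathbb I[\mathcal I]\big].$$
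This says that $\sigma\cdot\mathrm{noise}\le\mathrm{cost}$. ∎

We now prove the theorem on the events of Lemmas 1 and 3. For a mode and a stopping rule, let
$$R:=\mathbb E\Big[\sum_{x\in\tau}r(x)+\widehat J(Y)\Big],$$
where $\widehat J(Y):=0$ if the execution is cut off by a closed triple or by the end of the episode. Unrolling the backward pass along the chain gives
$$\widehat U^c(y_c)-b^c(y_c)\ge R+\mathrm{noise}-\mathrm{cost},\tag{4}$$
with equality for the stopping rule of $\widehat\nu$.

*Pessimism.* For the mode and rule that $\widehat\nu$ uses at $y$, equality in (4) and Lemma 3 give $\widehat J(y)\le R$. Rewards are nonnegative. By backward induction, $\widehat J(y)$ is therefore at most the expected remaining reward of $\widehat\nu$ when it launches at $y$. In particular, $\widehat J(1,s_1)\le V^{\widehat\nu}$.

*The comparator.* Fix $\nu$ and drop its superscript. Let
$$\alpha:=\sqrt{\overline EK\iota/(CHZ)}.$$
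If $\alpha>K$, the claimed bound exceeds $H$ and there is nothing to prove. Otherwise, let $\lambda_z$ be the smallest element of $\Lambda$ that is at least $\alpha\theta(z)$. Then $\lambda_z\le2\alpha\theta(z)+1$.

Assign the mode $c(z):=(z,\lambda_z)$ to every execution of $\nu$ launched at $z$. Stop the episode at the first triple that is closed for the current mode. Conditionally on the history at any launch, (4) and Lemma 3 give $\widehat J(y_c)\ge R-2\,\mathrm{cost}$. Chaining this over successive executions yields
$$V^\nu-\widehat J(1,s_1)\le H\Pr[\text{stopped}]+2\,\mathbb E[\text{tolls and penalties paid before stopping}].\tag{5}$$

The expected toll of a launch $z$ is at most $\theta(z)H\iota/\lambda_z\le H\iota/\alpha$. By Lemma 2, an edge $(z,y)$ is used before stopping with probability at most $\theta(z)w^{c(z)}(y)/\lambda_z$. Its charge is $2H\iota/w^{c(z)}(y)$, so its expected charge is at most $2H\iota/\alpha$. Hence the tolls contribute at most $4\overline EH\iota/\alpha$ to (5).

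Let $f^z(x)$ be the probability that $\nu$ plays $x$ during an execution launched at $z$, so that $\sum_zf^z=d^\nu$. The penalties and the stopping term together contribute at most
$$4H\sum_z\sum_xf^z(x)\min\big\{1,\ w^{c(z)}(x)/N(x)\big\},$$
where the minimum is 1 if $N(x)=0$. Rare triples account for at most $4H\cdot HSA\cdot200C\iota/K$. For the other triples, $f^z(x)/N(x)\le100C/K$. By Lemma 2, they account for at most
$$\frac{400CH}{K}\sum_{z:\theta(z)>0}eH(\lambda_z+SH^2\iota)\lesssim\frac{CH^2}{K}\big(\alpha Z+\overline ZSH^2\iota\big).$$
Adding the three contributions and substituting $\alpha$ proves the theorem. ∎

### 4.4 Proofs of Theorems 3 and 4

**Routes.** Keep the first $m$ outputs of $F_n$, and call the resulting map $F$. Output $i$ applies a function $\phi_i:\{0,1\}^D\to\{\pm1\}$ to an ordered list of $D$ seed bits. For each position $t\in[D]$, partition $[m]$ into groups of size at most $\lceil m/n\rceil$, such that all outputs in a group read the same seed bit in position $t$. At most $2n$ groups are needed for each position.

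A *literal* of position $t$ is a pair consisting of one of these groups and a bit. It is *true* under a seed $\omega$ if its bit equals the seed bit that its group reads. A *route* is a pair $(i,u)\in[m]\times\{0,1\}^D$. In position $t$, it passes through the literal formed by the group of $i$ and the bit $u_t$.

There are $M:=2^Dm$ routes, and each literal lies on at most $2^{D-1}\lceil m/n\rceil$ of them. Greedy coloring therefore partitions the routes into nonempty classes $1,\dots,L$, with
$$L\le D2^{D-1}\lceil m/n\rceil\le D2^{D-1}n,$$
such that two routes of the same class share no literal.

**The MDP.** Let $\gamma\in\{\pm1\}^m$, and put
$$\overline N:=\frac{K}{Cm}\ge\log(2m),\qquad\Delta:=\frac{2^{-D}}{24\sqrt{\overline N\log(2m)}}\le\frac12.$$
The actions are $0,1,\dots,L$. Option $a$ always plays action $a$ and has $\beta^a\equiv0$. The states are $s_1$, states $v_1,\dots,v_L$, the literals, and *win*, *lose* and *neutral*. The horizon is $D+3$. The transitions of $\mathcal M_\gamma$ are as follows.

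- At $s_1$, action 0 leads to $v_\ell$ with probability proportional to the size of class $\ell$.
- At $v_\ell$, action $\ell$ leads to the first literal of a uniformly random route of class $\ell$.
- Suppose a route $(i,u)$ of class $\ell$ passes through a literal of position $t$. If $t<D$, action $\ell$ leads from that literal to the next literal of the route. If $t=D$, it enters the *lottery* $(i,u)$, which leads to *win* with probability $(1+\Delta\gamma_i\phi_i(u))/2$, and otherwise to *lose*.
- Every other transition leads to *neutral*.

Rewards occur only at the last timestep. They are $1$, $0$ and $1/2$ at *win*, *lose* and *neutral*, respectively. For any policy, let $\mathrm{Adv}$ be the expectation of $\gamma_i\phi_i(u)$ at the lottery it enters, counting zero if it enters none. Its value is $(1+\Delta\,\mathrm{Adv})/2$. For a fixed policy, the law of the lottery it enters does not depend on $\gamma$.

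**The behavior policy.** At $s_1$, $\rho$ plays 0 with probability $2^D/C$, and otherwise plays 1. At $v_\ell$, it plays $\ell$. At a literal, it plays 0 with probability $1/2$, and otherwise plays the class of a uniformly random route through that literal. Elsewhere it plays 0.

Consider a literal of position $t$ that lies on $g$ routes. By induction on $t$, $\rho$ plays the class of each of these routes there with probability $2^{D-t}/(CM)$. It plays action 0 there with probability $2^{D-t}g/(CM)$. In particular, an episode enters a lottery with a given index $i$ with probability $1/(Cm)$.

**The comparator.** For a seed $\omega$, let $\nu_\omega$ be the following subgoal policy. Its subgoals are the states $v_\ell$, the false literals, *win* and *lose*, each at its own timestep. It launches option $\ell$ at $v_\ell$, and option 0 everywhere else. It thus follows a uniformly random route and leaves at the first false literal.

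At a literal on $g$ routes, $\nu_\omega$ plays each class with probability at most $1/M$, and action 0 with probability at most $g/M$. So its occupancy ratio is at most $C$ at the literals, and hence also at *win* and *lose*. The ratio is $C/2^D$ at $s_1$ and at each $v_\ell$, and it is at most 2 at *neutral*. Therefore $C^{\nu_\omega}\le C$. Counting launches and edges gives
$$\overline Z^{\nu_\omega}\le L+4nD+3,\qquad\overline E^{\nu_\omega}\le\overline Z^{\nu_\omega}+M+3L,$$
as required.

The policy completes route $(i,u)$ exactly when $u$ lists the seed bits read by output $i$. If $\gamma=F(\omega)$, then $\gamma_i\phi_i(u)=1$ on these routes, and $\nu_\omega$ has $\mathrm{Adv}=2^{-D}$.

**Lemma 4.** *If $\gamma$ is uniform, the output of every learner satisfies $\mathbb E\,\mathrm{Adv}\le2^{-D}/4$.*

*Proof.* Let $W_i$ be the sum, over the episodes that enter a lottery $(i,u)$ for some $u$, of $\phi_i(u)$ for a win and $-\phi_i(u)$ for a loss. By Bayes' rule, the posterior mean of $\gamma_i$ is $\tanh(W_i\operatorname{artanh}\Delta)$. Its absolute value is at most $2\Delta|W_i|$. A policy enters at most one lottery, so
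$$\mathbb E\,\mathrm{Adv}\le2\Delta\,\mathbb E\max_i|W_i|.$$

Given $\gamma$, each episode contributes to $W_i$ an independent variable in $\{0,\pm1\}$, with second moment $1/(Cm)$ and mean $\pm\Delta/(Cm)$. Hence $\mathbb Ee^{\pm tW_i}\le\exp(\overline N(\Delta t+t^2))$ for $t\in[0,1]$. Taking $t=\sqrt{\log(2m)/\overline N}$ gives
$$\mathbb E\max_i|W_i|\le\overline N\Delta+2\sqrt{\overline N\log(2m)}.$$
By the choice of $\Delta$, it follows that $\mathbb E\,\mathrm{Adv}\le6\cdot2^{-D}/24$. ∎

*Proof of Theorem 3.* Consider the following test of a string $\gamma$. Simulate $K$ episodes of $\rho$ in $\mathcal M_\gamma$, run the learner, and execute its policy once. If the policy enters a lottery $(i,u)$, accept if and only if $\gamma_i\phi_i(u)=1$. Otherwise, accept with probability $1/2$.

The test does not use the seed. It can be implemented by a randomized circuit of polynomial size, with negligible error from sampling at finite precision. It accepts with probability $(1+\mathbb E\,\mathrm{Adv})/2$.

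By Lemma 4 and Assumption 1, for all large $n$ we have $\mathbb E\,\mathrm{Adv}\le2^{-D}/2$ when $\gamma=F(\omega)$ for a uniform seed. The same bound then holds for some fixed seed $\omega$. In $\mathcal M_{F(\omega)}$,
$$\mathbb E\,\mathrm{SubOpt}(\widehat\nu,\nu_\omega)\ge\frac\Delta2\cdot\frac{2^{-D}}{2}=\frac{4^{-D}}{96}\sqrt{\frac{Cm}{K\log(2m)}}.\qquad∎$$

*Proof of Theorem 4.* Use the same construction with $D=1$, $\phi_i(u)=(-1)^u$, any assignment of seed bits to outputs, and uniform $\gamma$. At a literal, let the comparator interrupt option $\ell$ exactly when the route $(i,u)$ of class $\ell$ through that literal has $\gamma_i\phi_i(u)=-1$. Its other choices are as before. The bounds on $C^\nu$, $\overline Z^\nu$ and $\overline E^\nu$ are unchanged, and its $\mathrm{Adv}$ is $1/2$. Lemma 4 gives the lower bound on average over $\gamma$, and hence for some $\gamma$.

If $m=n$, each literal lies on a single route. The same behavior is then produced by a subgoal policy that interrupts at every literal, and launches there either option 0 or the class of that route. Its set $G$ does not depend on $\gamma$. ∎

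**Remark.** The gap is limited to a square only because the options are Markov. Composing $F_n$ with generators of the same family gives stretch $n^t$ with constant locality, for any constant $t$. The proof of Theorem 3 uses $m\le n^2$ only to obtain the generator and to bound $L$. Replace options $1,\dots,L$ by one semi-Markov option [19] that is launched at $s_1$, plays 0, remembers the state $v_\ell$ it reaches, and then repeats $\ell$. The comparator now has $\overline Z=O(n)$, and the same lower bound holds with $m=n^t$, on an MDP of size polynomial in $n$.
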